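\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Lc}{L^{\mathrm{cn}}}
\newcommand{\Ld}{L^{\mathrm{dn}}}

\title{Different kernels, same $k$-DPPs:\\ an elliptic family and a complete classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when two real positive definite kernels on $N\ge6$ items induce the same $k$-DPP for every $k$. Apart from scale and sign similarity, this happens in exactly four ways: through equicorrelation matrices, cycles, inverses of cycles, and the Jacobi elliptic kernels $\cn(x_i-x_j)$ and $\dn(x_i-x_j)$. The elliptic kernels exist for every $N$ and can be strictly totally positive, so non-identifiability requires neither a shortage of probabilities nor any sparse or low-rank structure. We also show that, outside the equicorrelated and elliptic families, four consecutive $k$-DPPs determine the relative masses of their strata up to a rescaling of the kernel. The first result fails for $N=5$, and the second fails for three cardinalities.
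\end{abstract}

% =====================================================================
\section{Introduction}
% =====================================================================

A determinantal point process (DPP) with kernel $L$ selects a subset $A$ of $N$ items with probability proportional to $\det L_A$. Its law determines a symmetric kernel up to sign similarity~\cite[Theorem~4.1]{Kulesza}. The $k$-DPP~\cite{KT} is the conditional law given $|A|=k$. When sample sizes are fixed by design, or observations are kept with a probability that depends on their size in an unknown way, these conditional laws are all that can be learned. It is therefore natural to ask how much of the kernel they retain.

Hino and Yano~\cite{HY} studied this loss of identifiability. They gave invariances that hold for all $k$ at once and amount to $L\mapsto cDLD$, with $c>0$ and $D$ a diagonal sign matrix. By counting dimensions they found further null directions of the score when $\binom Nk<N(N+1)/2$, and they observed that all equicorrelation matrices induce the uniform $k$-DPP. Their analysis leaves open how far the list of ambiguities extends. Related work on fibers of the principal minor map~\cite{RKT,AlAhmadieh,Mantelos,GL} compares matrices with \emph{equal} principal minors. Here the minors of each order are known only up to their own unknown factor.

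Two other ingredients are known. A change of sign along a long cycle cannot be seen in small minors~\cite{UBMR}. Also, by the elliptic determinant of Frobenius~\cite{Frobenius,PZ}, the spectral parameter of the complex Lax matrix of Ruijsenaars~\cite{Ruijsenaars} enters a principal minor through a factor that depends only on its order. The product formulas of Theorem~\ref{thm:elliptic} are instances of Frobenius' determinant, and their Toeplitz case appears in Zhedanov's work on orthogonal polynomials~\cite{Zhedanov}. What is new here, to our knowledge, is their consequence for $k$-DPPs and the converse: no further family exists.

This paper makes three contributions.
\begin{enumerate}
\item \emph{Elliptic non-identifiability.} For every $N\ge2$ there are strictly totally positive kernels, not related by scale and sign similarity, with the same $k$-DPP for all $k$ (Theorem~\ref{thm:elliptic}).
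\item \emph{The complete list.} For $N\ge6$ we find all pairs of positive definite kernels with the same $k$-DPP for all $k$ (Theorem~\ref{thm:all}). No genericity is assumed, and the list is incomplete for $N=5$.
\item \emph{Four cardinalities.} Equicorrelated and elliptic pairs are the only ones for which four consecutive $k$-DPPs fail to determine the relative masses of the four strata up to scale (Theorem~\ref{thm:four}). Four cannot be replaced by three.
\end{enumerate}
The main step concerns four items. Adding a fourth item to a triangle leads to six quadratic equations in six unknowns, and we account for all $64$ solutions allowed by B\'ezout's theorem. This forces a symmetry on every four items, after which the threshold $N=6$ arises as the Ramsey number $R(3,3)$.

% =====================================================================
\section{Kernels with common $k$-DPPs}
% =====================================================================

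Put $\Y=\{1,\dots,N\}$. Throughout, a \emph{kernel} is a real symmetric positive definite matrix indexed by $\Y$. Its $k$-DPP is
\[
P^k_L(A)=\frac{\det L_A}{Z_k(L)}\quad(|A|=k),\qquad Z_k(L)=\sum_{|B|=k}\det L_B .
\]
The constant $Z_k(L)$ is the $k$-th elementary symmetric polynomial of the spectrum. We say that $L$ and $M$ \emph{agree at $k$} if $P^k_L=P^k_M$. This always holds for $k=0$ and $k=N$.

Write $L\sim M$ if $M=cDLD$ for some $c>0$ and some diagonal sign matrix $D$. Two pairs $(L,M)$ and $(L',M')$ are \emph{congruent} if $L'\sim WLW$ and $M'\sim WMW$ for one positive diagonal matrix $W$. Congruence preserves agreement at each $k$.

Let $\sn,\cn,\dn$ be the Jacobi functions with parameter $m\in(0,1)$ and real quarter period $K$, so that $\cn^2=1-\sn^2$ and $\dn^2=1-m\sn^2$. The addition theorems~\cite[Chapter~22]{WW} give
\begin{equation}\label{eq:add}
\begin{aligned}
\cn(x-y)&=\cn x\cn y+\sn x\sn y\,\dn(x-y),\\
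\dn(x-y)&=\dn x\dn y+m\sn x\sn y\,\cn(x-y).
\end{aligned}
\end{equation}
We write $L/T$ for the Schur complement of $L_T$ in $L$, and $L/i$ when $T=\{i\}$.

\begin{theorem}[Elliptic kernels]\label{thm:elliptic}
Let $N\ge2$, let $x_1,\dots,x_N\in\mathbb R$ be distinct modulo $2K$, and put
\[
\Lc=\bigl(\cn(x_i-x_j)\bigr)_{i,j},\qquad \Ld=\bigl(\dn(x_i-x_j)\bigr)_{i,j}.
\]
For $|A|=k$, with $S(A)=\prod_{i<j,\ i,j\in A}\sn^2(x_i-x_j)$, we have
\begin{equation}\label{eq:prod}
\det\Lc_A=m^{\lfloor (k-1)^2/4\rfloor}S(A),\qquad
\det\Ld_A=m^{\lfloor k^2/4\rfloor}S(A).
\end{equation}
Hence $\Lc$ and $\Ld$ are kernels that agree at every $k$, while $\Lc\not\sim\Ld$. If $x_1<\dots<x_N$ lie in a sufficiently short interval, then all minors of both matrices, principal or not, are positive.
\end{theorem}

\begin{proof}
Put $s_i=\sn(x_i-x_1)$. By \eqref{eq:add}, for $i,j\ne1$,
\begin{equation}\label{eq:swap}
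(\Lc/1)_{ij}=s_is_j\Ld_{ij},\qquad (\Ld/1)_{ij}=m\,s_is_j\Lc_{ij},
\end{equation}
and likewise at any other item. By induction the two determinants are $m^{\alpha_k}S(A)$ and $m^{\beta_k}S(A)$, where $\alpha_1=\beta_1=0$, $\alpha_k=\beta_{k-1}$ and $\beta_k=\alpha_{k-1}+k-1$. This gives \eqref{eq:prod}, and with it positive definiteness and agreement. Both matrices have unit diagonal and their principal minors of order two differ, so $\Lc\not\sim\Ld$.

For $k\le N$, the function
\[
\det\bigl(\cn(y_i-z_j)\bigr)_{i,j\le k}\Big/\prod_{i<j}(y_j-y_i)(z_j-z_i)
\]
extends analytically to a neighborhood of the origin. Approaching the origin along $y=z$ shows that its value there is $m^{\alpha_k}>0$. The same argument applies to $\dn$. Translation invariance now gives the last claim.
\end{proof}

\begin{example}[Two special cases]
For $m=175/256$ and $x=(0,K/2,K,3K/2)$,
\[
\Lc=\frac15\begin{pmatrix}5&3&0&-3\\3&5&3&0\\0&3&5&3\\-3&0&3&5\end{pmatrix},\qquad
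\Ld=\frac1{16}\begin{pmatrix}16&12&9&12\\12&16&12&9\\9&12&16&12\\12&9&12&16\end{pmatrix}.
\]
The ratios $\det\Ld_A/\det\Lc_A$ for $|A|=1,2,3,4$ are $1,m,m,m^2$.

For odd $N\ge3$ and $x_j=4Kj/N$, both kernels are circulant, so they share an orthogonal eigenvector matrix. Their traces are equal and $Z_2(\Ld)=mZ_2(\Lc)$, so their spectra are not proportional in any order. The ambiguity thus persists when the eigenvectors in the spectral parametrization of~\cite{HY} are known.
\end{example}

Let $E_\rho=(1-\rho)I_N+\rho\mathbf 1\mathbf 1^\top$ for $-1/(N-1)<\rho<1$. The \emph{graph} of a kernel joins $i\ne j$ when the $(i,j)$ entry is nonzero. For $N\ge3$, we call a pair of kernels
\begin{enumerate}
\item[(a)] \emph{equicorrelated} if it is congruent to $(E_\rho,E_{\rho'})$ with $\rho\ne\rho'$;
\item[(b)] \emph{elliptic} if it is congruent to $(\Lc,\Ld)$ or $(\Ld,\Lc)$ for some $m$ and $x$;
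\item[(c)] \emph{cyclic} if it is congruent to $(J,J^-)$, where the graph of $J$ is a cycle through all $N$ items and $J^-$ is $J$ with the sign of one edge reversed;
\item[(d)] \emph{inverse cyclic} if the pair of inverses is cyclic.
\end{enumerate}

\subsection{The ratios of the normalizing constants}

Put $c_k=Z_k(M)/Z_k(L)$. Agreement at $k$ means that $\det M_A=c_k\det L_A$ whenever $|A|=k$. If the pair agrees at $k-1$, $k$ and $k+1$, then
\[
\mu_k=\frac{c_{k-1}c_{k+1}}{c_k^2}
\]
is invariant under congruence. It measures the difference between the two cardinality laws that a change of scale cannot remove. The identities
\[
\det(L/T)_A=\frac{\det L_{T\cup A}}{\det L_T},\qquad
\det(L^{-1})_A=\frac{\det L_{\Y\setminus A}}{\det L}
\]
give three operations on pairs. Restriction to a subset keeps the agreeing cardinalities and the $\mu_k$. The Schur complement at $T$ lowers their indices by $|T|$. Inversion replaces the index $k$ by $N-k$.

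The next lemma is standard (compare~\cite{RKT,UBMR}), and we include its short proof.

\begin{lemma}[Equal proper minors]\label{lem:sign}
Let $N\ge3$, and let $\det L_A=\det M_A$ for all $A\ne\Y$. Then either $M=DLD$ for a diagonal sign matrix $D$, or $(L,M)$ is cyclic and $\det L\ne\det M$.
\end{lemma}

\begin{proof}
The kernels have the same diagonal and the same graph, and $M_{ij}=\sigma_{ij}L_{ij}$ on its edges with $\sigma_{ij}=\pm1$. The determinant on an induced cycle is a function of the diagonal and the squared entries, plus or minus twice the product of the entries around the cycle. So the two determinants on an induced cycle are equal exactly when $\sigma$ has product $1$ around it.

If this holds on all induced cycles, it holds on all cycles by splitting along chords. Then $\sigma_{ij}=\varepsilon_i\varepsilon_j$ for some signs $\varepsilon_i$. Otherwise the offending induced cycle passes through all items, and reversing one edge returns us to the first case.
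\end{proof}

Pairs of types (a)--(d) agree at every $k$. For (a) this is~\cite[Example~1]{HY}, and for (b) it is Theorem~\ref{thm:elliptic}. For (c), the graph of every proper principal submatrix is a forest, so the signs do not affect its determinant. Type (d) follows by inversion. Their sequences $(\mu_1,\dots,\mu_{N-1})$ satisfy
\begin{equation}\label{eq:shapes}
\begin{aligned}
&\text{(a)}\ \ (\mu_1,\mu_2)\ne(1,1), &\qquad&\text{(b)}\ \ (\mu,\mu^{-1},\mu,\mu^{-1},\dots),\\
&\text{(c)}\ \ (1,\dots,1,\mu), &&\text{(d)}\ \ (\mu,1,\dots,1),
\end{aligned}
\end{equation}
with $\mu\ne1$. In (b), $\mu=m^{\pm1}$, because $\beta_k-\alpha_k=\lfloor k/2\rfloor$.

A pair that agrees at $1$ is congruent to a \emph{normalized} pair, in which both diagonals consist of ones. For a normalized pair we write $p_A=\det L_A$ and call $|L_{ij}|$ the \emph{color} of the edge $ij$ of the complete graph on $\Y$. An equicorrelated pair has one color. In an elliptic pair, at most two edges at an item have the same color, since $\sn^2$ takes each value at most twice modulo $2K$.

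% =====================================================================
\section{Identifiability from several cardinalities}
% =====================================================================

Both theorems of this section rest on the following proposition, which is proved in the appendices.

\begin{proposition}[The first four cardinalities]\label{prop:main}
Let $N\ge6$. If $L$ and $M$ agree at $k=1,2,3,4$ and $(\mu_2,\mu_3)\ne(1,1)$, then $(L,M)$ is equicorrelated or elliptic.
\end{proposition}

\begin{theorem}[Complete classification]\label{thm:all}
Let $N\ge6$. Two kernels $L$ and $M$ have the same $k$-DPP for every $k$ if and only if $L\sim M$ or the pair $(L,M)$ is equicorrelated, elliptic, cyclic or inverse cyclic.
\end{theorem}

\begin{proof}
Sufficiency was shown above. For necessity, Proposition~\ref{prop:main} lets us assume $\mu_2=\mu_3=1$.

Suppose that $\mu_j=\mu_{j+1}=1\ne\mu_{j+2}$ with $j+2\le N-2$. Take the Schur complement at $j-1$ items and normalize. The resulting pair has at least five items and $c_1=c_2=c_3=1\ne c_4$. By Lemma~\ref{lem:sign}, every four items induce a $4$-cycle in its graph. Then five items span $5\cdot4/3$ edges, which is absurd. Hence
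\[
\mu_2=\dots=\mu_{N-2}=1.
\]
If $\mu_1=1$, then Lemma~\ref{lem:sign}, applied after normalization, shows that $L\sim M$ or the pair is cyclic. If $\mu_{N-1}=1$, the same argument applies to the inverses.

Finally, suppose that $\mu_1\ne1$ and $\mu_{N-1}\ne1$. Put $R=\Y\setminus\{2\}$. Both $(L/1,M/1)$ and $((L_R)^{-1},(M_R)^{-1})$ have sequences of the form $(1,\dots,1,\mu)$ with $\mu\ne1$, so both are cyclic. The submatrices of $L/1$ and $(L_R)^{-1}$ on $\{3,\dots,N\}$ are inverse to each other, and the graph of each is a path. But the cofactor formula shows that the inverse of an irreducible positive definite tridiagonal matrix has no zero entry. This is a contradiction.
\end{proof}

\begin{corollary}[Size of the fibers]
Let $N\ge6$. If $L\sim WE_\rho W$ with $W$ positive diagonal, then the kernels that agree with $L$ at every $k$ are, up to $\sim$, the matrices $WE_{\rho'}W$ with $-1/(N-1)<\rho'<1$. For every other $L$, they form at most two classes under $\sim$.
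\end{corollary}

\begin{proof}
A pair with first entry $WE_\rho W$ has one color, so it is not elliptic. The graphs of $WE_\rho W$ and its inverse are empty or complete, which excludes (c) and (d). This proves the first claim.

For any other $L$, let $M,M'\not\sim L$ agree with $L$ at every $k$. By the first claim, none of the pairs $(L,M)$, $(L,M')$, $(M,M')$ is equicorrelated. The sequence $(\mu_k)$ of the third is the quotient of those of the first two. If the first two had different types, this quotient would be neither identically one nor of a shape (b)--(d) in \eqref{eq:shapes}. So they have the same type.

In types (c) and (d), the second kernel is determined by the first up to $\sim$. In type (b), formula \eqref{eq:prod} gives $\mu_1=p_{123}/(p_{12}p_{13}p_{23})$, which depends only on $L$, so the quotient is identically one. In each case $M\sim M'$.
\end{proof}

We next assume that only a few cardinalities are observed. Say that $L$ has \emph{no zero partial correlation} if no Schur complement $L/T$, including $L$ itself, has a zero entry.

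\begin{theorem}[Four consecutive cardinalities]\label{thm:four}
Let $N\ge6$ and $0\le s\le N-5$, and let $L$ and $M$ agree at $k=s+1,\dots,s+4$. Then one of the following holds.
\begin{enumerate}
\item[(i)] For some $t>0$, the DPPs with kernels $tL$ and $M$ have the same law conditionally on $s+1\le|A|\le s+4$.
\item[(ii)] The pair $(L,M)$ is equicorrelated or elliptic.
\end{enumerate}
If $L$ has no zero partial correlation, then (i) implies $L\sim M$.
\end{theorem}

\begin{proof}
Statement (i) says that $c_{s+1},\dots,c_{s+4}$ is a geometric progression, that is, $\mu_{s+2}=\mu_{s+3}=1$. Suppose that it fails. We first prove (ii) for $s\le N-6$ by induction on $s$. The case $s=0$ is Proposition~\ref{prop:main}.

Let $s\ge1$ and $|T|=s$. By Proposition~\ref{prop:main}, the pair $(L/T,M/T)$ is equicorrelated or elliptic. One more Schur complement keeps an elliptic pair elliptic, by \eqref{eq:swap}. It keeps an equicorrelated pair equicorrelated, and acts on its two parameters by the injective map $\rho\mapsto\rho/(1+\rho)$. Sets $T$ and $T'$ that differ by one exchange have the Schur complement at $T\cup T'$ in common, and this pair has at least five items, so it cannot be of both types. Hence the type is independent of $T$, and so are the parameters in the equicorrelated case.

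In the elliptic case, $\mu_1(L/T,M/T)=1/\mu_{s+2}$. In both cases, therefore,
\[
\mu_1(L/T,M/T)=\frac{\det M_T}{\det L_T}\cdot\frac{c_{s+2}}{c_{s+1}^2}
\]
is independent of $T$. So $L$ and $M$ agree at $s$. By \eqref{eq:shapes} we have $(\mu_{s+1},\mu_{s+2})\ne(1,1)$, and the induction hypothesis gives (ii).

If $s=N-5$, Proposition~\ref{prop:main} applies to the inverses, so $L$ and $M$ agree at every $k$. Since $(\mu_{N-3},\mu_{N-2})\ne(1,1)$, Theorem~\ref{thm:all} and \eqref{eq:shapes} give (ii).

For the last claim, suppose that $\det M_A=\gamma\,t^{|A|}\det L_A$ for $j\le|A|\le j+3$. Let $|A|=j+4$ and choose $T\subset A$ with $|T|=j$. The $4\times4$ matrices $t(L_A/T)$ and $M_A/T$ have equal proper principal minors, and the first has no zero entry. By Lemma~\ref{lem:sign} their determinants are equal. The relation thus extends to all larger sets.

The kernel $L^{-1}$ has no zero partial correlation either. Indeed $L^{-1}/T=(L_{\Y\setminus T})^{-1}$, and its $(i,j)$ entry is a nonzero multiple of $(L/R)_{ij}$ for $R=\Y\setminus(T\cup\{i,j\})$. By inversion, the relation also extends to all smaller sets. The empty set gives $\gamma=1$, and Lemma~\ref{lem:sign} gives $L\sim M$.
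\end{proof}

The two numerical thresholds cannot be lowered. Below, $\delta(a,b,c)=1-a^2-b^2-c^2+2abc$ is the determinant of the symmetric $3\times3$ matrix with unit diagonal and off-diagonal entries $a,b,c$.

\begin{example}[Theorem~\ref{thm:all} fails for $N=5$]
Let $L(a,b)$ be the circulant matrix with first row $(1,a,b,b,a)$. Its $1$-DPP and $4$-DPP are uniform. Two such kernels agree at $2$ and $3$ exactly when they give the same value to
\[
\Phi(a,b)=\Bigl(\log\frac{1-a^2}{1-b^2},\ \log\frac{\delta(a,a,b)}{\delta(a,b,b)}\Bigr).
\]
We have $\Phi(\frac14,0)=\Phi(-\frac14,0)$. At $(a,0)$ the Jacobian is triangular, with diagonal entries $-2a/(1-a^2)$ and $2a^2/(1-2a^2)$. By the inverse function theorem, each $(a,b)$ near $(\frac14,0)$ has a partner near $(-\frac14,0)$ with the same $k$-DPP for all $k$.

The central pair is cyclic, so $\mu_3\mu_4\ne1$ for all nearby pairs. This excludes $L\sim M$ and types (b) and (d). Taking $0<|b|<|a|$ excludes (a) and (c).
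\end{example}

\begin{example}[Three cardinalities do not suffice]
Fix $N\ge6$ and a small $b>0$, and put
\[
m=\frac{3/4}{1-b^2},\qquad r=\frac{2/3}{1-2b^2/(1+b)},\qquad a'=\sqrt{1-m+ma^2}.
\]
Obtain $L$ from $E_b$, and $M$ from $E_{1/2}$, by changing the entries on the edge $12$ to $a$ and $a'$ respectively. They agree at $1$ and $2$. They agree at $3$, with $c_3=rm$, if
\[
h(a):=1-\frac1{2(1+a')}-r\Bigl(1-\frac{2b^2}{1+a}\Bigr)=0 .
\]
Since $h(-b)>h(b)=0$ and $h(0)=-b^2/6+O(b^3)<0$, there is a root $a\in(-b,0)$. As $b\to0$ we have $L\to I_N$, $M\to E_{1/2}$ and $(\mu_1,\mu_2)\to(3/4,8/9)$. So for small $b$ both matrices are kernels, $c_1,c_2,c_3$ is not geometric, and the pair is not elliptic. It is not equicorrelated because $|a|\ne b$.
\end{example}

% =====================================================================
\section{Conclusion}
% =====================================================================

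For positive definite kernels on $N\ge6$ items, the ambiguities common to all $k$-DPPs are the invariances of~\cite{HY} together with exactly four families of pairs. The equicorrelation example of~\cite{HY}, with arbitrary item weights, is the only continuous fiber beyond scale. Every other kernel has at most one partner. The elliptic family shows that no identifiability theorem for $k$-DPPs can rest only on $N$ being large and all minors being nonzero, even if every cardinality is observed.

Our results do not classify the pairs that agree at a single $k$, and they do not cover singular or complex Hermitian kernels. Any solution of the first problem must include the families found here.

\appendix

% =====================================================================
\section{The equations on four items}\label{app:four}
% =====================================================================

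Let $(L,M)$ be normalized and agree at $1,2,3$. Put
\[
m=\mu_1,\qquad r=\mu_1\mu_2,\qquad\text{so that}\quad c_2=m,\quad c_3=rm .
\]
Here $m$ and $r$ may be any positive numbers. Agreement at $2$ says that each point $(L_{ij},M_{ij})$ lies on the conic
\[
\CC=\{\ba=(a,a')\in\mathbb C^2:\ a'^2=1-m+ma^2\}.
\]
In particular, $|L_{ij}|$ and $|M_{ij}|$ determine each other. Agreement at $3$ says that the three edges of each triangle satisfy $F=0$, where on $\CC^3$
\begin{equation}\label{eq:F}
\begin{aligned}
F(\ba,\bb,\bc)&=\delta(a',b',c')-rm\,\delta(a,b,c)\\
&=2a'b'c'-2rm\,abc-m(1-r)(a^2+b^2+c^2)-(rm+2-3m).
\end{aligned}
\end{equation}

In the rest of this appendix we assume
\begin{equation}\label{eq:nondeg}
m\ne1,\qquad r\ne1,\qquad r\ne m .
\end{equation}
Then $\CC$ is a smooth conic with two points at infinity. For fixed $\bb$ and $\bc$, the function $F(\cdot,\bb,\bc)$ has a double pole at each of them. It therefore has exactly four zeros on $\CC$, counted with multiplicity. With $\theta=(1-r)/(1-m)$, expansion gives the identity
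\begin{equation}\label{eq:factor}
\bigl[\theta(b'c'+mbc)-a'-ra\bigr]\bigl[\theta(b'c'-mbc)-a'+ra\bigr]
=\frac{(r-m)^2(1-a^2)}{1-m}-\theta F
\end{equation}
on $\CC^3$. Call a zero $(\ba_1,\ba_2,\ba_3)$ of $F$ \emph{regular} if $a_1^2,a_2^2,a_3^2$ are distinct and $a_ia_i'(1-a_i^2)\ne0$ for each $i$.

\begin{lemma}[The $64$ solutions]\label{lem:64}
Assume \eqref{eq:nondeg}, and let $(\ba_1,\ba_2,\ba_3)$ be regular. If $\bu_i=(u_i,u_i')\in\CC$ satisfy
\begin{equation}\label{eq:system}
F(\ba_1,\bu_2,\bu_3)=F(\bu_1,\ba_2,\bu_3)=F(\bu_1,\bu_2,\ba_3)=0,
\end{equation}
then $u_i^2=a_i^2$ for at least two indices $i$, or $u_i^2=1$ for some $i$.
\end{lemma}

\begin{proof}
Use the second line of \eqref{eq:F} for $F$. The three conic equations and \eqref{eq:system} then define six quadrics in $\mathbb P^6$. Throughout, $\{i,j,l\}=\{1,2,3\}$.

\emph{Step 1: the intersection is finite.}
At a common zero on the hyperplane at infinity, there are signs $\varepsilon_i$ with
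\[
u_i'=\varepsilon_i\sqrt m\,u_i,\qquad
2(\varepsilon_i\varepsilon_ja_l'-ra_l)u_iu_j=(1-r)(u_i^2+u_j^2).
\]
If one $u_i$ vanished, all coordinates would vanish. So every $u_i$ is nonzero, and there are finitely many such points. Let $B_\varepsilon$ be the symmetric matrix with diagonal entries $1-r$ and $(i,j)$ entry $\varepsilon_i\varepsilon_ja_l'-ra_l$. At such a point its entries are $\frac{1-r}2(u_i/u_j+u_j/u_i)$, including those on the diagonal. Thus it has rank at most two, and $\det B_\varepsilon=0$.

Suppose that the intersection contains an irreducible projective curve, and let $\Gamma$ be its normalization. The curve meets the hyperplane at infinity and is not contained in it. At each point $q\in\Gamma$ over that hyperplane, the six affine coordinates have poles of one order $n_q\ge1$. Let $\varepsilon(q)$ be the sign vector at $q$.

Substitute $(\ba_l,\bu_i,\bu_j)$ in \eqref{eq:factor}. The two factors are functions on $\Gamma$ with poles only at the points $q$, and their product is a nonzero constant. The first has a pole of order $2n_q$ when $\varepsilon_i(q)\varepsilon_j(q)=1$. The second has one when $\varepsilon_i(q)\varepsilon_j(q)=-1$, and then the first has a zero of that order. The divisor of the first factor has degree zero, so
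\[
\sum_q n_q\,\varepsilon_i(q)\varepsilon_j(q)=0\qquad(i\ne j).
\]
The products $\varepsilon_i\varepsilon_j$ are the three nontrivial characters of $\{\pm1\}^3/\pm1$. Hence the four classes $\pm\varepsilon$ carry equal total weight, and all of them occur. So $\det B_\varepsilon=0$ for every $\varepsilon$, and the coefficient of each character in $\det B_\varepsilon$ vanishes. For $\varepsilon_i\varepsilon_j$ this gives
\[
2r\bigl[(1-r)a_la_l'+r\,a_l'a_ia_j-a_la_i'a_j'\bigr]=0 .
\]
Multiplying by $a_la_l'$, we find that each $a_l^2$ is a root of
\[
\bigl((1-r)t+r\,a_1a_2a_3\bigr)(1-m+mt)-a_1'a_2'a_3'\,t .
\]
This polynomial has degree exactly two, whereas the three $a_l^2$ are distinct. The intersection is therefore finite. By B\'ezout's theorem, its multiplicities sum to $2^6=64$.

\emph{Step 2: solutions of total multiplicity at least $40$.}
The group $G=\{\pm1\}^2$ acts on $\CC$ by changing the signs of the two coordinates. Applying one $g\in G$ to two arguments of $F$ leaves $F$ unchanged. For $g\in G$, let $\Gamma_{g,i}\subset\CC^3$ be the curve on which $\bu_j=g\ba_j$ and $\bu_l=g\ba_l$, while $\bu_i$ is free. Since $a_ja_j'\ne0$ for all $j$, curves with different $g$ are disjoint. The three curves with the same $g$ meet only at $z_g=(g\ba_1,g\ba_2,g\ba_3)$.

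On $\Gamma_{g,1}$, the first equation of \eqref{eq:system} holds identically, and the other two both become $F(g\bu_1,\ba_2,\ba_3)=0$. The other curves behave in the same way. So \eqref{eq:system} cuts out four points on $\Gamma_{g,i}$, counted with multiplicity, of which $z_g$ accounts for some $\nu_i\ge1$.

Choose local coordinates $t_1,t_2,t_3$ at $z_g$, one on each factor of $\CC^3$. The three curves are the coordinate axes. The local ring of the intersection therefore surjects onto
\[
\mathbb C[t_1,t_2,t_3]/(t_1t_2,\ t_1t_3,\ t_2t_3,\ t_1^{\nu_1},\ t_2^{\nu_2},\ t_3^{\nu_3}),
\]
which has dimension $\nu_1+\nu_2+\nu_3-2$. The total multiplicity on the three curves is thus at least $\sum_i(4-\nu_i)+\sum_i\nu_i-2=10$. The four choices of $g$ give at least $40$.

\emph{Step 3: the remaining $24$.}
Put $\mathbf e=(1,1)\in\CC$. Since $\delta(1,b,c)=-(b-c)^2$, the function $F(\mathbf e,\bb,\cdot)$ vanishes to order at least two at $\bb$. Hence $(\mathbf e,\ba_3,\ba_2)$ solves \eqref{eq:system}. At this point the differentials of the second and third equations involve only the first factor of $\CC^3$. They are linearly dependent, so the multiplicity is at least two.

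The same holds for $(\ba_3,\mathbf e,\ba_1)$ and $(\ba_2,\ba_1,\mathbf e)$, and for the images of these three points under the diagonal action of $G$. By regularity, these twelve points are distinct and satisfy $u_i^2\ne a_i^2$ for all $i$. So they lie on none of the curves of Step~2.

Since $40+24=64$, Steps~2 and~3 list every solution, and the lemma follows.
\end{proof}

\begin{lemma}[Forced symmetry]\label{lem:sym}
Assume \eqref{eq:nondeg}. Among any four items, at least two of the three pairs of disjoint edges consist of edges of equal color.
\end{lemma}

\begin{proof}
Assign a point $\ba_{ij}\in\CC$ to each of the six edges, and impose $F=0$ on the four triangles. Every irreducible component of the resulting subset of $\CC^6$ has dimension at least two. Consider its Zariski open subset on which all $a_{ij}^2\ne1$ and at most one pair of disjoint edges has equal values of $a_{ij}^2$. A counterexample to the lemma would lie in this subset. Suppose that it is nonempty, and let $\Omega$ be one of its components, so that $\dim\Omega\ge2$.

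By Lemma~\ref{lem:64}, no triangle is regular at any point of $\Omega$. By irreducibility, each triangle satisfies one fixed relation throughout $\Omega$: either two of its edges have equal $a_{ij}^2$, or one edge is constant. Moreover, any two edges of a triangle leave at most four choices for the third. So the three functions $a_{ij}$ of a triangle generate a subfield of $\mathbb C(\Omega)$ of transcendence degree at most one.

Since $\dim\Omega\ge2$, two of the six functions are algebraically independent. They cannot share a triangle, so we may take them to be $a_{12}$ and $a_{34}$. Every other edge shares a triangle with each of them. It must be constant, since otherwise both would be algebraic over it. In particular $a_{13}$ and $a_{23}$ are constant, and then so is $a_{12}$. This is a contradiction.
\end{proof}

% =====================================================================
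\section{Proof of Proposition~\ref{prop:main}}
% =====================================================================

All pairs in the following lemmas are normalized and agree at $1,2,3$. We keep the notation $m,r,\CC,F$, but assume \eqref{eq:nondeg} only where stated. For a triangle, $\pi$ and $\pi'$ denote the products of its three entries in $L$ and in $M$.

\begin{lemma}[Monochromatic triangles]\label{lem:mono}
Suppose that $(\mu_1,\mu_2)\ne(1,1)$. All monochromatic triangles of a given color have the same $\pi$ and the same $\pi'$. If there is only one color, the pair is equicorrelated.
\end{lemma}

\begin{proof}
Let $\beta$ be the color and $\beta'$ the corresponding value of $|M_{ij}|$. Then $\pi=\pm\beta^3$ and $\pi'=\pm\beta'^3$. By \eqref{eq:F}, the value of $\pi'-rm\pi$ is the same for all these triangles. If two of them differ in one product, they differ in both, and this common value is zero. In that case
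\[
\beta,\beta'\in(0,1),\qquad \beta'^3=rm\beta^3,\qquad 1-3\beta'^2=rm(1-3\beta^2).
\]
The function $(1-3t^2)/t^3$ is strictly decreasing on $(0,1)$. So $\beta=\beta'$ and $m=r=1$, contrary to the hypothesis.

If there is only one color, write $\pi=\rho^3$. A sign similarity makes $L_{1j}=\rho$ for all $j\ne1$, and then $L=E_\rho$. The same applies to $M$, and the two parameters differ by the hypothesis.
\end{proof}

\begin{lemma}[The case $\mu_1=1$]\label{lem:m1}
Suppose that $\mu_1=1\ne\mu_2$. Then all products $\pi$ are nonzero and have the same sign, and disjoint edges have equal colors. If $N\ge5$, there is only one color, and it depends only on $\mu_2$.
\end{lemma}

\begin{proof}
We have $|M_{ij}|=|L_{ij}|$ and $c_3=r\ne1$. So $\pi'=-\pi$ and $4\pi=(1-r)p_A$ on every triangle $A$, which proves the first claim. For the rest, exchange $L$ and $M$ if necessary so that $r<1$. The colors $a,b,c$ of every triangle then satisfy
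\begin{equation}\label{eq:markov}
a^2+b^2+c^2+\frac{2(1+r)}{1-r}\,abc=1 .
\end{equation}
The left side is strictly increasing in each variable. If $|L_{12}|>|L_{34}|$, the triangles $123$ and $134$ give $|L_{23}|<|L_{14}|$, while $124$ and $234$ give $|L_{14}|<|L_{23}|$. Hence disjoint edges have equal colors. For $N\ge5$ the disjointness graph on the edges is connected, so there is one color, and \eqref{eq:markov} determines it.
\end{proof}

\begin{lemma}[The case $\mu_1\mu_2=1$]\label{lem:r1}
Suppose that $N\ge5$, that the pair also agrees at $4$, and that $r=1\ne m$. Then it is elliptic or has only one color.
\end{lemma}

\begin{proof}
Exchange the kernels if necessary so that $m<1$, and use the Jacobi functions with parameter $m$. No entry of $M$ vanishes, so we may assume $M_{1j}>0$ for all $j$. Put $x_1=0$. For $j\ge2$, choose a real $x_j\notin2K\mathbb Z$ with $(L_{1j},M_{1j})=(\cn x_j,\dn x_j)$, and put $s_j=\sn x_j\ne0$.

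For distinct $i,j\ge2$, equation \eqref{eq:F} places $(L_{ij},M_{ij})$ on the line
\[
(\dn x_i\dn x_j)\,a'-m(\cn x_i\cn x_j)\,a=1-m .
\]
By Theorem~\ref{thm:elliptic} and continuity, this line contains the two points $(\cn,\dn)(x_i\pm x_j)$ of $\CC$. They are distinct, by \eqref{eq:add} and $s_is_j\ne0$. A line meets $\CC$ at most twice, so
\begin{equation}\label{eq:two}
(L_{ij},M_{ij})=(\cn,\dn)(x_i-\varepsilon_{ij}x_j),\qquad \varepsilon_{ij}=\varepsilon_{ji}=\pm1 .
\end{equation}
With $\varepsilon_{ii}=1$, formula \eqref{eq:add} gives $(L/1)_{ij}=s_is_j\varepsilon_{ij}M_{ij}$ and $(M/1)_{ij}=ms_is_j\varepsilon_{ij}L_{ij}$.

Let $A=\{i,j,l\}\not\ni1$, and put $\varepsilon_A=\varepsilon_{ij}\varepsilon_{jl}\varepsilon_{il}$ and $\sigma=(s_is_js_l)^2$. Taking determinants yields
\[
\det L_{A\cup\{1\}}=\sigma\bigl(\det M_A+2(\varepsilon_A-1)\pi'\bigr),\qquad
\det M_{A\cup\{1\}}=m^3\sigma\bigl(\det L_A+2(\varepsilon_A-1)\pi\bigr).
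\]
Since $\det M_A=m\det L_A$ and $\pi'-m\pi=1-m$, we obtain
\[
(m^2-c_4)\det L_{A\cup\{1\}}=2m^2(1-m)\,\sigma\,(\varepsilon_A-1).
\]
So $\varepsilon_A$ has the same value $\varepsilon$ for all $A$. The signs $\varepsilon\varepsilon_{ij}$ then have product one on every triangle, so they have the form $\tau_i\tau_j$. Replacing $x_i$ by $\tau_ix_i$, we may assume $\varepsilon_{ij}=\varepsilon$ for all distinct $i,j\ge2$.

If $\varepsilon=1$, the pair is $(\Lc,\Ld)$. The $x_i$ are distinct modulo $2K$ because $|L_{ij}|<1$.

If $\varepsilon=-1$, apply the argument for \eqref{eq:two} to the triangle $ijl$, with $i$ as the base item and $x_i+x_j$, $x_i+x_l$ as the two arguments. It shows that $(\cn,\dn)(x_j+x_l)$ equals $(\cn,\dn)(x_j-x_l)$ or $(\cn,\dn)(2x_i+x_j+x_l)$. The first alternative was excluded above. For real arguments, $\cn y=\cn z$ means $y\equiv\pm z\pmod{4K}$. As $x_i\notin2K\mathbb Z$, we conclude that $x_i+x_j+x_l\in2K\mathbb Z$ for all distinct $i,j,l\ge2$.

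Since $N-1\ge4$, the numbers $x_2,\dots,x_N$ are congruent modulo $2K$ to a single $x$ with $3x\in2K\mathbb Z$. Then $|\cn2x|=|\cn x|$, and there is only one color.
\end{proof}

\begin{lemma}[Five items]\label{lem:five}
Suppose that $N=5$, that the pair also agrees at $4$, that \eqref{eq:nondeg} holds, and that $\mu_3\ne1$. Then there is only one color, or there are two colors, each forming a pentagon.
\end{lemma}

\begin{proof}
Form the Petersen graph whose vertices are the ten edges $ij$, with a link between disjoint edges. It is cubic and has girth five. Call a link \emph{cut} if its ends have different colors. Each set of four items contains three links, and at most one of them is cut by Lemma~\ref{lem:sym}. So at most five links are cut. Delete them and consider the components, assuming that there is more than one color.

If a component is a $5$-cycle, its five outgoing links are all the cut links. The remaining vertices then form a second component, also a $5$-cycle. This is the coloring by two pentagons.

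Otherwise, each component with $n\le5$ vertices is a tree with $n+2$ outgoing links. Such components cannot cover all ten vertices, because the cut links have at most ten ends. So some component has at least six vertices. Its complement is a forest with $n\le4$ vertices and, say, $d$ trees, and it has $n+2d\le5$ outgoing links. Thus $d=1$ and $n\le3$. If $n=3$, we may label the complement as $\{34,12,35\}$. Then the links $34$--$15$ and $35$--$14$ are both cut and both lie in $\{1,3,4,5\}$, which is impossible.

We may therefore assume that all edges other than $12$ and $34$ have one color $\beta$, and that $12$ has a different color. By Lemma~\ref{lem:mono}, the triangles $135$, $145$, $235$, $245$ have common products $\pi=b^3$ and $\pi'=b'^3$. After sign similarities, $L_{j5}=b$ and $M_{j5}=b'$ for $j\le4$. Then $L_{ij}=b$ and $M_{ij}=b'$ on all edges other than $12$ and $34$.

Put $w=1-L_{34}>0$ and $w'=1-M_{34}>0$. For $T=\{1,2\}$ or $T=\{1,5\}$, the block of $L/T$ on $\{3,4\}$ has diagonal entries $q_T=p_{T\cup\{3\}}/p_T$ and determinant $w(2q_T-w)$. The same holds for $M$ with $w'$ and $q_T'=(c_3/c_2)q_T$. The ratio of the two determinants is $c_4/c_2$, so
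\[
2(c_3w'-c_4w)\,q_T=c_2w'^2-c_4w^2 .
\]
If $c_3w'=c_4w$, then also $c_2w'^2=c_4w^2$, which gives $\mu_3=1$. Hence $q_T$ and $q_T'$ do not depend on the choice of $T$. Explicitly,
\[
\frac{b^2}{1+L_{12}}=\frac{b^2}{1+b},\qquad \frac{b'^2}{1+M_{12}}=\frac{b'^2}{1+b'} .
\]
Since $m\ne1$, the numbers $b$ and $b'$ are not both zero. So $L_{12}=b$ or $M_{12}=b'$. In either case the edge $12$ has color $\beta$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Normalize the pair.

Suppose first that $\mu_2=1$, so that $\mu_3\ne1$. Lemma~\ref{lem:m1} applies to the normalization of each $(L/i,M/i)$, which has at least five items. It shows that $p_{ijl}/(p_{ij}p_{il})$ has one value for all distinct $i,j,l$. Exchanging $i$ and $j$ gives $p_{il}=p_{jl}$, so there is only one color. If $\mu_1=1$, then $c_1=c_2=c_3=1\ne c_4$, and by Lemma~\ref{lem:sign} every four items induce a $4$-cycle in the graph of $L$. This is incompatible with a single color. Hence $\mu_1\ne1$, and the pair is equicorrelated by Lemma~\ref{lem:mono}.

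Now let $\mu_2\ne1$. By Lemma~\ref{lem:mono}, it suffices to show that the pair is elliptic or has only one color. For $\mu_1=1$ this is Lemma~\ref{lem:m1}, and for $\mu_1\mu_2=1$ it is Lemma~\ref{lem:r1}.

If $\mu_3=1$, take any $A$ with $|A|=4$, and let $Q=W(L_A)^{-1}W$ have unit diagonal, with $W$ positive diagonal. Inversion reverses $(\mu_1,\mu_2,\mu_3)$, so Lemma~\ref{lem:m1} applies to $Q$ and its partner. It shows that all principal minors of $Q$ are invariant under the three double transpositions of $A$. The same is then true of $Q^{-1}=W^{-1}L_AW^{-1}$. In particular its diagonal is constant, so $W$ is scalar, and disjoint edges of $A$ have equal colors. Since $A$ was arbitrary, there is only one color.

In the remaining case, \eqref{eq:nondeg} holds and $\mu_3\ne1$, so Lemma~\ref{lem:five} applies to every five items. Suppose that some five items are colored by two pentagons, and add a sixth item. Any five of these six contain four of the original items, among which both colors appear. So they too are colored by two pentagons, in the same two colors. This gives a two-coloring of the edges on six items with no monochromatic triangle, contrary to $R(3,3)=6$. Hence every five items carry one color, and so does $\Y$.
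\end{proof}

\end{document}
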